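# THE SHARP COMPLEXITY EXPONENT OF A SMOOTHING HOMOTOPY METHOD FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors in the exponent, the worst-case expected cost of the Chen-Harker-Kanzow-Smale smoothing homotopy of Fan, Xu and Gao. No monotonicity is assumed. The mapping is $C^3$, satisfies entrywise derivative bounds, and has components that grow linearly on the orthant. The initial point is uniform in a cube of side at least $n^{-2}$ inside the unit $\ell_1$-ball. For large $n$ and $1/n\le\varepsilon\le\varepsilon_0$, put $D=\min\{n,(n/\varepsilon)^{2/3}\}$. An Euler-Newton method then finds an $\varepsilon$-solution in $\exp(O(D\log^5n))$ expected iterations, which is subexponential for fixed $\varepsilon$. Conversely, there is an affine problem whose pathway has length $\exp(\Omega(D/\log^4n))$ from every initial point in the cube.

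## 1. INTRODUCTION

For a mapping $F:R^n\to R^n$, the nonlinear complementarity problem (NCP) asks for $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

We call $x\ge0$ an *$\varepsilon$-solution* if $F(x)\ge-\varepsilon e$ and $x^TF(x)\le\varepsilon$, where $e=(1,\dots,1)^T$.

Probability-one homotopies [5] can solve (1) without monotonicity. Xu and Dang [19] gave an interior homotopy of this kind. Fan, Xu and Gao [7] used the Chen-Harker-Kanzow-Smale function [4],
$$\varphi(s,t,\mu)=\tfrac12\Big(s+t-\sqrt{(s-t)^2+4\mu^2}\Big),$$
to obtain a homotopy in $n$ variables whose initial point $a$ need not be feasible:

$$H_i(x,\mu)=(1-\mu)\varphi(x_i,F_i(x),\mu)+\mu(x_i-a_i)=0,\qquad i=1,\dots,n.\tag{2}$$

Both papers study convergence from almost every initial point under the following condition.

**Assumption 1.** Every component of $F(x)$ is positive when $x\in R^n_+$ is large enough.

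The evidence in [7] for the efficiency of (2) is numerical, and the known results for related methods are exponential in the dimension. Lemke-Howson paths can be exponentially long [16], and linear homotopies can turn exponentially often [9]. Attias et al. [2] proved a bound $2^{O(n)}/\varepsilon$, with constant probability, for the fixed point homotopy of a randomly perturbed smooth mapping on the Euclidean ball. Their worst-case bound is $(1/\varepsilon)^{O(n)}$.

This paper determines the cost of (2). Comparing different dimensions requires a quantitative form of Assumption 1. We write $x_+$ and $x_-$ for the positive and negative parts of $x$.

**Assumption 2.** $F$ is $C^3$, and there is $L\ge1$ such that for every $i$:

(i) $F_i(x)\ge\|x\|_1/L-L$ on $R^n_+$;

(ii) if $\|x_-\|_1\le2$, each partial derivative of $F_i$ of order $s\in\{0,1,2,3\}$ has absolute value at most $L(1+\|x\|_1)^{1-s}$ at $x$.

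**Remark 1.** Every $C^3$ problem satisfying Assumption 1 can be put in this form without changing its solutions. Suppose $F>0$ on $\{x\ge0:\|x\|_1\ge R\}$. Replace $F$ by $\chi(e^Tx)F(x)+(1-\chi(e^Tx))(e^Tx)e$, where the smooth function $\chi$ falls from 1 to 0 on $[R,R+1]$. Then $L$ depends only on $R$ and on the entrywise $C^3$ bounds of $F$ for $\|x\|_1\le R+5$.

The class also contains, with $L=2$, the mapping $F(x)=(2ee^T-B)x-e$ of any symmetric bimatrix game with payoffs $B\in[0,1]^{n\times n}$. A normalized $\varepsilon$-solution is then an $O(\varepsilon)$-Nash equilibrium, so a polynomial bound should not be expected [15].

Throughout, $L$ is fixed and $Q$ is an axis-parallel cube of side $\omega\ge n^{-2}$ contained in $\{\|a\|_1\le1\}$. An example is $Q=[-1/n,1/n]^n$. Let $N$ be the number of Euler-Newton iterations (Algorithm 3.1) from $\mu=1$ to $\mu=\mu_0$, with $a$ uniform in $Q$. For $L\ge2$ and large $n$, we prove the following about the worst case under Assumption 2.

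| Final parameter | $\log\sup_F\mathbb E N$ |
|---|---|
| $C_0n^{-1/2}\le\mu_0\le1/2$ | $O(\log^5n)$ |
| $n^{-3/4}\le\mu_0\le n^{-1/2}/10$ | $\mu_0^{-4/3}$, up to powers of $\log n$ |
| $n^{-2}\le\mu_0\le n^{-3/4}$ | $n$, up to powers of $\log n$ |

Accuracy $\varepsilon$ corresponds to $\mu_0\approx\sqrt{\varepsilon/n}$, which gives the exponent $2/3$. The lower bounds concern this homotopy and not the problem itself. For games, enumeration of sparse strategies takes time $n^{O(\log n/\varepsilon^2)}$ [11]; see [3] for polynomial mappings.

The exponent comes from a balance. Positivity of $F$ at infinity controls the $\ell_1$-norm of the pathway. For small $\mu$, only about $\rho/\mu^2$ coordinates can therefore lie within $\rho$ of the kink of the minimum function. On the other hand, about $\rho^{-2}$ bits describe $F$ and $F'$ at a point to accuracy $\rho$. The two quantities agree at $\rho=\mu^{2/3}$.

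The proofs borrow several tools: the condition length of Shub [17], Maurey's sampling argument [14], chaining [6], and Kashin's theorem [10] in the form of bounded representations [12]. The use of spare coordinates to remove the peaks of a signal is known in communications as tone reservation [18].

We work with $p(z)=p(z,\mu)=\frac12(z+\sqrt{z^2+4\mu^2})$, applied componentwise to vectors. Note that $\varphi(s,t,\mu)=s-p(s-t)$.

**Proposition 1.** *For $\mu>0$:*

(i) *$p>0$, $p(z)-p(-z)=z$ and $p(z)p(-z)=\mu^2$;*

(ii) *$\mu^2/(|z|+\mu)\le p(z)\le z_++\mu$, and $p(z)\le\mu^2/|z|$ for $z<0$;*

(iii) *$0<p'<1$, $0<p''\le1/\mu$ and $p'/p=(z^2+4\mu^2)^{-1/2}$.*

*Proof.* Parts (i) and (iii) are direct computations. Part (ii) follows from $z_+\le p(z)\le z_++\mu$ and (i). ∎

Section 2 bounds the expected condition length of the pathway. Section 3 converts this into an iteration bound and constructs the matching example. We write $\ell=\log n$ and use $\|\cdot\|$ for Euclidean and operator norms. Positive constants $c,C$ depend only on $L$ and may change between occurrences. We always assume $n\ge n_0(L)$ and $n^{-2}\le\mu_0\le1/2$.

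## 2. THE HOMOTOPY PATHWAY AND ITS EXPECTED LENGTH

We begin with two standard results.

**Lemma 1.** (Area and Coarea Formulas [8]). *If a $C^1$ mapping $\Psi:R^n\to R^n$ is injective on a Borel set $E$, then $\int_E|\det\Psi'|=\operatorname{vol}\Psi(E)$. If $G$ is a $C^1$ mapping from an open subset of $R^{n+1}$ to $R^n$ and $f\ge0$ is Borel, then*
$$\int_{R^n}\int_{G^{-1}(a)}f\,ds\,da=\int f\sqrt{\det(DG\,DG^T)}.$$

**Lemma 2.** (Bounded Differences Inequality [13]). *Let $g$ be a function of $k$ independent random variables that changes by at most $b/k$ when one variable is changed. Then $\Pr(|g-\mathbb Eg|>t)\le2\exp(-2kt^2/b^2)$.*

In the next lemma, convexity of the covering sets is essential, because we shall use it to prove injectivity.

**Lemma 3.** (Convex covering). *Let $P$ be a polytope with at most $2n$ vertices. Let $\mathcal F$ be a family of at most $2n^2$ functions of class $C^2$ with*
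$$|Df(x)[h]|\le B,\qquad|D^2f(x)[h,h']|\le B\qquad(x\in P,\ h,h'\in P-P).$$
*For $n^{-2}\le\delta\le1$, $P$ is covered by $\exp(C_B\delta^{-2}\ell^5)$ compact convex subsets, on each of which every $f\in\mathcal F$ has oscillation at most $\delta$.*

*Proof.* Constants in this proof depend on $B$. Let $v_1,\dots,v_m$ be the vertices. For $x=\sum\lambda_lv_l\in P$, draw $k$ independent vertices with law $\lambda$. Let $\hat\lambda$ be their empirical law and $\hat x$ their average. There are at most $m^k$ possible points $\hat x$. Put
$$\mathcal T=\big\{(Df(x)[v_l-x])_{l\le m}:f\in\mathcal F,\ x\in P\big\}\subset[-B,B]^m.$$

We first construct nets of $\mathcal T$. For $0<\alpha\le1$, let
$$g_{f,l}(x)=\frac{f(x+\alpha(v_l-x))-f(x)}{\alpha}.$$
This differs from $Df(x)[v_l-x]$ by at most $B\alpha$. Its first and second derivatives along $P-P$ are bounded by $2B$ and $2B/\alpha$. Replacing the sampled vertices by $x$ one at a time, Taylor's formula gives
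$$|\mathbb Eg_{f,l}(\hat x)-g_{f,l}(x)|\le B/(\alpha k).$$
Take $k=\lceil C\alpha^{-2}\ell\rceil$. By Lemma 2 and a union bound, some $\hat x$ satisfies $|g_{f,l}(\hat x)-g_{f,l}(x)|\le B\alpha$ for all $f,l$. Hence $\mathcal T$ has $\ell_\infty$-nets $\mathcal T_s$ of mesh $2^{-s}B$, with $\mathcal T_0=\{0\}$ and $\log|\mathcal T_s|\le C4^s\ell^2$.

Choose $s_0=O(\ell)$ with $2^{-s_0}B\le\delta/8$. Up to an $\ell_\infty$-error $\delta/8$, every $t\in\mathcal T$ is a sum $t^1+\dots+t^{s_0}$ of differences of successive net points. Here $\|t^s\|_\infty\le3B2^{-s}$, and $t^s$ has at most $\exp(C4^s\ell^2)$ possible values.

Now draw a new sample, of any size $k$. By Lemma 2 and a union bound, with positive probability all these vectors satisfy $|t^s\cdot(\hat\lambda-\lambda)|\le C\ell/\sqrt k$. For $k=\lceil C\delta^{-2}\ell^4\rceil$ we obtain
$$\|\hat x-x\|_*:=\sup_{f\in\mathcal F,\,y\in P}|Df(y)[\hat x-x]|=\sup_{t\in\mathcal T}|t\cdot(\hat\lambda-\lambda)|\le\delta/2.$$
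Thus the at most $m^k$ convex sets $\{x\in P:\|x-\hat x\|_*\le\delta/2\}$ cover $P$. The mean value theorem gives the oscillation bound. ∎

We now turn to (2). Put
$$Z(x)=x-F(x),\qquad\Phi(x,\mu)=(1-\mu)p(Z(x),\mu),\qquad G(x,\mu)=\frac{x-\Phi(x,\mu)}{\mu}.$$
Then $H=x-\Phi-\mu a=\mu(G-a)$, and $DH=\mu DG$ at every zero of $H$. At a zero with $0<\mu\le1$, write $u=p(Z(x))$, $v=p(-Z(x))$ and $\xi=(1-\mu)u$. Proposition 1(i) gives

$$x=\xi+\mu a,\qquad v=F(x)+\mu(u-a),\qquad u,v>0,\qquad u_iv_i=\mu^2.\tag{3}$$

For the rest of this section Assumption 2 holds, and $S_0=10L^2$.

**Lemma 4.** (Boundedness of the zero set). *Let $a\in Q$, $0<\mu\le1$ and $H(x,\mu)=0$. If $\|\xi\|_1>S_0$, then*
$$\|\xi\|_1\le2n,\qquad Z_i(x)\le-\|\xi\|_1/(2L)\ \text{ for all }i,\qquad n\mu^2>1.$$

*Proof.* Assumption 2 gives $F_i(x)\ge F_i(\xi)-L\ge\|\xi\|_1/L-2L>0$. Hence
$$\xi_i\le(1-\mu)p(x_i)\le(1-\mu)(\xi_i+2\mu),$$
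so $\xi_i\le2$. It follows that $Z_i(x)\le3+2L-\|\xi\|_1/L\le-\|\xi\|_1/(2L)$. In particular $Z_i(x)\le-1$, so $\xi_i\le\mu^2$ and $n\mu^2>S_0$. ∎

By Sard's theorem, almost every $a$ is a regular value of $G$. For such $a$, the zero set in $R^n\times(0,1]$ is a one-dimensional manifold with the single boundary point $(a,1)$. The component $\Gamma_a$ of that point is the *homotopy pathway*. By Lemma 4 it approaches $\mu=0$.

Let $\sigma(x,\mu)$ be the smallest of the $n$ singular values of $DH(x,\mu)$. Define the condition length
$$\Lambda(a)=\int_{\{H=0,\ \mu_0/2\le\mu\le1\}}\frac{ds}{\sigma}.$$
With a constant $C_0=C_0(L)$ to be fixed in Lemma 5, set
$$d=\begin{cases}1,&\mu_0\ge C_0n^{-1/2},\\ \min\{n,\mu_0^{-4/3}\},&\text{otherwise.}\end{cases}$$

Fix $\mu\in[\mu_0/2,1)$ and let $K_\mu=\{x:G(x,\mu)\in Q\}$. Divide $K_\mu$ into *shells*, with scales $S=2^jS_0$. Shell 0 is given by $\|\xi\|_1\le S_0$, and shell $j\ge1$ by $S/2<\|\xi\|_1\le S$. By Lemma 4, only $O(\ell)$ shells are nonempty.

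**Lemma 5.** (Few sensitive coordinates). *Let $\mu_0\ge n^{-3/4}$. For each nonempty shell there is $\rho>0$ with $1\le S/\rho\le C\sqrt d$ and the following property. Every point $\bar x$ of the shell has an index set $\mathcal I$, $|\mathcal I|\le Cd$, such that, with $\bar\xi=\Phi(\bar x,\mu)$,*

$$(1-\mu)p'(z)\le3\bar\xi_i/\rho\qquad\text{whenever }i\notin\mathcal I,\ |z-Z_i(\bar x)|\le\rho.\tag{4}$$

*Proof.* It suffices to have $p'/p\le1/\rho$ on the interval in (4), since then $p(z)\le3p(Z_i(\bar x))$ there. By Proposition 1(iii), this holds if $|Z_i(\bar x)|\ge2\rho$ or $2\mu\ge\rho$. There are three cases.

(a) If $j\ge1$, take $\rho=S/(8L)$ and $\mathcal I=\emptyset$, and apply Lemma 4.

(b) If $j=0$ and $\mu\ge1/2$, take $\rho=1$ and $\mathcal I=\emptyset$.

(c) If $j=0$ and $\mu<1/2$, then $|Z_i(\bar x)|\le C$, so $\bar\xi_i\ge c\mu^2$ for all $i$. Thus $cn\mu^2\le S_0$. Choose $C_0$ so large that this is impossible when $\mu_0\ge C_0n^{-1/2}$. In the present case, therefore, $d=\mu_0^{-4/3}$. Take $\rho=\mu^{2/3}$ and $\mathcal I=\{i:|Z_i(\bar x)|<2\rho\}$. Every $i\in\mathcal I$ has $\bar\xi_i\ge\mu^2/(6\rho)$, so $|\mathcal I|\le6S_0\mu^{-4/3}\le Cd$. ∎

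For a matrix $A$ with $n$ rows, let $\pi(A)$ be the product of its $n-1$ largest singular values. This is the norm of its $(n-1)$-th exterior power, so $\pi$ is submultiplicative.

**Lemma 6.** *For $\mu_0/2\le\mu<1$,*
$$\int_{K_\mu}\pi(\mu DG)\,dx\le(\mu\omega)^n\exp(Cd\ell^5).$$

*Proof.* On $K_\mu$, both $\|x\|$ and $\|\mu DG\|$ are at most $n^C$. Also $\mu\omega\ge n^{-C}$. These bounds prove the lemma when $d=n$. We may therefore assume $\mu_0\ge n^{-3/4}$ and treat one shell.

*Step 1: convex cells.* Let $a^0$ be the lowest corner of $Q$. By (3), the shell lies in the polytope
$$P=\mu a^0+\{y\ge0:S'\le\|y\|_1\le2S\},$$
where $S'=0$ for $j=0$ and $S'=S/2$ otherwise. On $P$ we have $1+\|x\|_1\ge cS$, and vectors in $P-P$ have $\ell_1$-norm at most $4S$. By Assumption 2(ii), Lemma 3 applies to the functions $Z_i/S$ and $\partial_lZ_i$ with $B\le C$.

Take $\delta=\rho/(16S)$. We obtain $\exp(Cd\ell^5)$ convex cells. Fix a cell containing a point $\bar x$ of the shell, take $\mathcal I$ from Lemma 5, and let $\mathcal J$ be its complement.

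*Step 2: removing a matrix of low rank.* For $i\in\mathcal J$ put $\kappa_i=3\bar\xi_i/\rho+1/n$, and let $\Omega=\operatorname{diag}(\sqrt{\kappa_i})$. Then $\sum\kappa_i\le4S/\rho$.

The entries of $Z'$ are bounded by $L+1$, so $\Omega Z'(\bar x)_{\mathcal J\mathcal J}\Omega$ has Frobenius norm at most $C\sqrt d$. It therefore has at most $Cd$ singular values above $1/4$. Write the corresponding part of its singular value decomposition as $\Omega R_{\mathcal J\mathcal J}\Omega$, and extend $R$ by zeros to an $n\times n$ matrix. Then $\operatorname{rank}R\le Cd$ and $\|R\|\le n^C$. Throughout the cell,

$$\|\Omega(Z'(x)-R)_{\mathcal J\mathcal J}\Omega\|\le\tfrac14+\delta\sum\kappa_i\le\tfrac12.\tag{5}$$

Let $\eta=n^{-C'}$, where $C'$ will be sufficiently large. A grid in the row space of $R$ divides the cell into $n^{O(d)}$ convex pieces, on each of which $\|R(x-x')\|\le\eta$. Fix a piece and a point $\tilde x$ in it.

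*Step 3: an injective comparison mapping.* Define $\Psi_i=0$ for $i\in\mathcal I$, and
$$\Psi_i(x)=(1-\mu)\,p\big(Z_i(x)-(R(x-\tilde x))_i\big)\qquad(i\in\mathcal J).$$
On the piece, the argument of $p$ is within $\delta S+\eta\le\rho$ of $Z_i(\bar x)$. By (4), $\Psi'=\tilde W(Z'-R)$, where $\tilde W$ is diagonal, vanishes on $\mathcal I$, and satisfies $0\le\tilde W_{ii}\le\min\{1,\kappa_i\}$ on $\mathcal J$. Hence (5) gives
$$\|\Omega^{-1}\Psi'_{\mathcal J\mathcal J}\Omega\|\le\tfrac12.$$

Suppose $x-\Psi(x)=x'-\Psi(x')$ for two points of the piece. Then $x_{\mathcal I}=x'_{\mathcal I}$, and integration of the last inequality along the segment gives $x=x'$. So $x\mapsto x-\Psi(x)$ is injective on the piece. Its Jacobian $A=I-\Psi'$ is block triangular, and $\|A^{-1}\|\le n^C$ with $C$ independent of $C'$.

If $x$ also belongs to $K_\mu$, then $x_i-\Psi_i(x)$ is within $\eta$ of $\mu G_i(x,\mu)$ for $i\in\mathcal J$. For $i\in\mathcal I$ it is bounded by $n^C$. Taking $2\eta\le\mu\omega/n$, Lemma 1 yields

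$$\int_{K_\mu\cap\text{piece}}|\det A|\,dx\le(\mu\omega+2\eta)^{|\mathcal J|}n^{C|\mathcal I|}\le(\mu\omega)^nn^{Cd}.\tag{6}$$

*Step 4: comparing the Jacobians.* We have $\mu D_xG=I-WZ'$, where $W=(1-\mu)\operatorname{diag}p'(Z_i)$. For $i\in\mathcal J$, $|W_{ii}-\tilde W_{ii}|\le\eta/\mu$. For large $C'$ it follows that
$$\mu DG=A\big([I,0]+E_1+E_2\big),\qquad\|E_1\|\le1/n,\quad\|E_2\|\le n^C,\quad\operatorname{rank}E_2\le Cd.$$
Here $E_2$ collects the contributions of $R$, of the rows in $\mathcal I$, and of the last column.

All but $Cd$ singular values of the bracket are at most $1+1/n$. Since $\pi(A)=|\det A|\,\|A^{-1}\|$, we obtain $\pi(\mu DG)\le n^{Cd}|\det A|$. Apply (6) and sum over pieces, cells and shells. ∎

**Theorem 1.** (Expected condition length). *Under Assumption 2, for $a$ uniform in $Q$,*
$$\mathbb E\Lambda(a)\le\exp(Cd\log^5n).$$

*Proof.* At a regular zero, $\sqrt{\det(DG\,DG^T)}/\sigma=\mu^{-n}\pi(\mu DG)$. Lemma 1 gives
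$$\mathbb E\Lambda(a)\le\int_{\mu_0/2}^1(\mu\omega)^{-n}\int_{K_\mu}\pi(\mu DG)\,dx\,d\mu.$$
Lemma 6 completes the proof. ∎

## 3. PATH TRACING AND A WORST-CASE EXAMPLE

We use the Euler-Newton method [1, 7], with a step length that guarantees correct tracing. Let $r_*=\mu_0/(4\sqrt n)$. By Assumption 2 and Lemma 4, there is $\beta=n^C$ such that
$$\|D^2H\|\le\beta,\qquad\|DH\|\le\beta r_*$$
within distance $r_*$ of every zero with $\mu_0/2\le\mu\le1$.

At a point $y=(x,\mu)$ where $DH$ has full rank, let $\mathbf t(y)$ be a unit kernel vector. Orient it so that the determinant of $DH$ bordered by $\mathbf t^T$ has constant sign, and $\mathbf t(a,1)$ points toward decreasing $\mu$. Let $\theta>0$ be a small absolute constant, and let $\dagger$ denote the Moore-Penrose inverse.

**Algorithm 3.1.** (Euler-Newton method).

*Step 0.* Set $y^0=(a,1)$ and $j=0$.

*Step 1.* Set $h=\theta\sigma(y^j)/\beta$ and $\bar y=y^j+h\,\mathbf t(y^j)$.

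*Step 2.* Set $y^{j+1}=\bar y-DH(\bar y)^\dagger H(\bar y)$.

*Step 3.* If the last component of $y^{j+1}$ is at most $\mu_0$, return the positive part of its $x$-component. Otherwise increase $j$ and go to Step 1.

**Theorem 2.** (Upper bound). *Under Assumption 2, for almost every $a\in Q$, Algorithm 3.1 follows $\Gamma_a$ and stops. For $a$ uniform in $Q$, its number of iterations satisfies*
$$\mathbb EN\le\exp(Cd\log^5n).$$
*If $4n\mu_0^2\le1$, the output is a $(4n\mu_0^2+C\mu_0)$-solution.*

*Proof.* Let $a$ be a regular value, and let $\gamma(s)$ parametrize $\Gamma_a$ by arc length. We construct $0=s_0<s_1<\cdots$ with
$$\|y^j-\gamma(s_j)\|\le\theta^2r_j,\qquad r_j=\sigma(\gamma(s_j))/\beta\le r_*.$$
Suppose this holds for $j$ and the algorithm has not stopped. The ball of radius $r_j/2$ about $\gamma(s_j)$ lies in $\{\mu\ge\mu_0/2\}$. On it, $\sigma$ lies between $\beta r_j/2$ and $3\beta r_j/2$. Differentiating $DH\,\mathbf t=0$ shows that $\mathbf t$ is $(2/r_j)$-Lipschitz there.

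Thus $\theta r_j/2\le h\le2\theta r_j$ and $\bar y=\gamma(s_j+h)+O(\theta^2r_j)$, with an absolute constant. The function $s\mapsto\mathbf t(\bar y)^T(\gamma(s)-\bar y)$ has derivative at least $1/2$ on $[s_j,s_j+2h]$. It therefore vanishes at some $s_{j+1}=s_j+h+O(\theta^2r_j)$. This orthogonality gives
$$y^{j+1}-\gamma(s_{j+1})=DH(\bar y)^\dagger\big[DH(\bar y)(\bar y-\gamma(s_{j+1}))-H(\bar y)\big].$$
By Taylor's formula the right side is $O(\theta^4r_j)$. This closes the induction for small $\theta$.

Each arc $[s_j,s_{j+1}]$ has length at most 1 and contributes at least $\theta/(8\beta)$ to $\Lambda(a)$. Hence $N\le8\beta\Lambda(a)/\theta$, and Theorem 1 applies.

The last iterate is within $r_*$ of a zero $(x,\mu)$ with $\mu\le2\mu_0$. If $4n\mu_0^2\le1$, Lemma 4 gives $\|\xi\|_1\le S_0$. By (3),
$$F(x)\ge-C\mu e,\qquad\xi^TF(x)\le n\mu^2+C\mu.$$
The output is within $C\mu_0$ of both $x$ and $\xi$ in $\ell_1$. Assumption 2(ii) gives the stated accuracy. ∎

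For the lower bound we iterate a folding mapping, which doubles the number of oscillations at each stage. The difficulty is that $k$ stages have coordinates of size about $1/k$, while the matrix entries must remain bounded. A direct connection between successive stages is then too weak. We instead transmit all $k$ signals together, through a dense orthogonal encoding. The next lemma keeps the encoded signal bounded for every input.

**Lemma 7.** *There is an absolute constant $K$ such that for every $k\ge2$ there are $U\in R^{2k\times k}$ and $V\in R^{2k\times2k}$ satisfying:*

(i) *$U^TU=I$, $U^TV=0$, and all entries have absolute value at most $K\sqrt{\log k/k}$;*

(ii) *if $\|w\|\le2\sqrt k$, there is $z$ with $\|z\|_\infty\le K$ and $\|Uw+Vz\|_\infty\le K$.*

*Proof.* Kashin's theorem [10] gives a $k$-dimensional subspace $E\subset R^{2k}$ on which $\|y\|_1\ge c\sqrt k\|y\|$, with $c$ absolute. Let the columns of $U_0$ and $V_0$ be orthonormal bases of $E$ and $E^\perp$. Put
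$$U=U_0O_1,\qquad V=V_0O_2U^T,$$
where $O_1,O_2$ are independent uniformly distributed orthogonal matrices. For fixed vectors $b,b'$ of norm at most 1, $\Pr(|b^TO_ib'|>t)\le2\exp(-kt^2/2)$. A union bound gives a choice satisfying (i).

The support function of $U^T[-1,1]^{2k}$ is $\|U\lambda\|_1\ge c\sqrt k\|\lambda\|$. This set therefore contains the ball of radius $c\sqrt k$. Choose $y$ with $U^Ty=w$ and $\|y\|_\infty\le2/c$. Its projection onto $E^\perp$ is $y-Uw=V_0O_2h$, with $\|h\|\le3\sqrt k/c$. Write $h=U^Tz$ with $\|z\|_\infty\le3/c^2$. Then $Uw+Vz=y$. ∎

**Lemma 8.** (i) *There is a finite sum $T(s)=\alpha_0+\sum_{l\ge1}\alpha_l/(b_l+s)$, with $b_l\ge3$, such that on $[-2,\infty)$*
$$|T|\le1,\qquad T(s)\ge\tfrac34\ \text{ for }|s|\ge\tfrac12,\qquad T(s)\le-\tfrac34\ \text{ for }|s|\le\tfrac14.$$

(ii) *For every integer $J\ge1$ there are $J+2$ nodes $\zeta_s\in[-1,1]$ and weights $\lambda_s$, with $\sum|\lambda_s|\le J$, such that*
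$$\Big|\sum_s\frac{\lambda_s}{1+\zeta_sh}+h\Big|\le J2^{-J}\qquad(|h|\le\tfrac12).$$

*Proof.* (i) The closed span of 1 and the functions $1/(b+s)$, $b\ge3$, contains all powers of $1/(3+s)$, by differentiation in $b$. By the Stone-Weierstrass theorem it equals $C([-2,\infty])$. Approximate within $1/8$ a suitable continuous function with values in $[-7/8,7/8]$.

(ii) Bernstein's inequality gives $|P'(0)|\le J\max_{[-1,1]}|P|$ for polynomials of degree at most $J$. By separation and Carathéodory's theorem, $P'(0)=\sum\lambda_sP(\zeta_s)$ for all such $P$, with nodes and weights as stated. Apply this to $P(\zeta)=\sum_{i=0}^J(-\zeta h)^i$, which is within $2^{-J}$ of $1/(1+\zeta h)$. ∎

**Example 3.1.** Let $n^{-3/4}\le\mu_0\le n^{-1/2}/10$, and put
$$k=\lfloor\mu_0^{-4/3}\ell^{-4}\rfloor,\quad J=\lceil2\ell\rceil,\quad\mu_1=2\mu_0,\quad m=\frac1{k\ell^2},\quad\delta=\frac{(1-\mu_1)\mu_1^2}{m}.$$
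All asymptotic estimates below are uniform as $n\to\infty$. We have

$$\delta\sim\frac4{\sqrt k\,\ell^4},\qquad\frac\delta m\sim\frac{4\sqrt k}{\ell^2},\qquad\frac1n\le m\le\delta,\qquad\frac{\mu_0}\delta\to0,\qquad\sqrt k\,J\mu_0\to0.\tag{7}$$

Fix $0<\eta\le1/20$ with $\eta\sum_{l\ge1}|\alpha_l|\le1/20$. Let $g(\mu)=(1-\mu)\mu^2/(m\delta)$, so that $g(\mu_1)=1$. Define $\mu_2\in(\mu_1,3\mu_0)$ by $g(\mu_2)=1+\eta$.

There are three kinds of coordinates. One *regulator*, indexed by 0, has $F_0(x)=e^Tx-1$. The $O(k\ell)$ *active* coordinates are described below. All remaining coordinates are *idle* and have $F_i(x)=e^Tx$.

Since $\sum_i\max_Q|a_i|\le1$, at least $n/2$ coordinates satisfy $\max_Q|a_i|\le2/n$. Place the regulator and the active coordinates among these. This is possible because $k\ell=O(n/\ell^3)$.

For active coordinates write $X_i=x_i/m$ and $F_i=\delta Y_i$. With $\tau=(e^Tx-1)/\delta$, define $Y$ by the following table.

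| Group | Variables | $Y-\tau$, componentwise |
|---|---|---|
| driver | $X^d$ | $1$ |
| folding | $X^f_{jl}$, $1\le j<k$ | $b_l+\hat w_j$ |
| carrier | $X^c_{is}$, $1\le i\le2k$ | $1+\zeta_sy_i/4$ |
| guard | $X^\pm\in R^{2k}$ | $e\pm y$ |
| reserve | $X^r\in R^{2k}$ | $e-V^T(X^+-X^-)$ |

Here $w,\hat w\in R^k$ and $y\in R^{2k}$ are the following affine functions of $X$:
$$w_1=\frac34-\frac{3(X^d-1)}{2\eta},\qquad w_{j+1}=\alpha_0+\sum_l\alpha_lX^f_{jl},$$
$$y=\frac{Uw}{2K}+V(X^r-e),\qquad\hat w_j=-8K\sum_{i,s}U_{ij}\lambda_sX^c_{is}.$$

In $Y_i-\tau$, every coefficient of $X$ is $O(\ell^{3/2}/\sqrt k)$ and the constant term is $O(\sqrt{k\ell})$. By (7), for large $n$,
$$F(x)=Mx+q,\qquad\tfrac12\le M_{ij}\le\tfrac32,\qquad|q_i|\le2.$$
Thus Assumption 2 holds with $L=2$.

**Lemma 9.** *In Example 3.1, let $a\in Q$, $H(x,\mu)=0$ and $\mu_1\le\mu\le\mu_2$. Then*
$$w_1=\frac34-\frac{3(g(\mu)-1)}{2\eta}+o(1),$$
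*and for $1\le j<k$,*

$$|w_j|\ge0.6\ \Longrightarrow\ w_{j+1}\ge0.6,\qquad w_j=0\ \Longrightarrow\ w_{j+1}\le-0.6.\tag{8}$$

*Proof.* Write $g=g(\mu)\in[1,1+\eta]$. Lemma 4 gives $\|u\|_1\le C$. Since $v_0>0$, (3) and (7) give $\tau\ge-o(1)$. No upper bound on $\tau$ is used until one has been proved in Step 5.

*Step 1: the response of one coordinate.* For active $i$ put $\tilde X_i=\xi_i/m$ and $\tilde Y_i=v_i/\delta$. By (3) and (7),

$$\tilde X_i,\tilde Y_i>0,\qquad\tilde X_i\tilde Y_i=g,\qquad\tilde X_i-X_i=O(\mu_0),\qquad\tilde Y_i-Y_i=\frac{\mu(u_i-a_i)}\delta=o(1).\tag{9}$$

If $Y_i\ge1/4$, then $u_i=O(m)$, so the last error improves to $O(\mu_0)$. Therefore

$$Y_i\ge\tfrac14\quad\Longrightarrow\quad X_i=g/Y_i+O(\mu_0).\tag{10}$$

*Step 2: transmission.* Positivity of $\tilde Y$ for the guards gives $|y_i|\le1+\tau+o(1)\le2(1+\tau)$. Every carrier therefore has $Y\ge(1+\tau)/2\ge1/4$. Apply (10) and Lemma 8(ii), with $h=y_i/(4(1+\tau))$. Since $2^{-J}\le\mu_0$,
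$$\sum_s\lambda_sX^c_{is}=-\frac{g\,y_i}{4(1+\tau)^2}+O(J\mu_0).$$
Now $U^Ty=w/(2K)$, and the columns of $U$ are unit vectors. Hence

$$\hat w_j=\frac{g\,w_j}{(1+\tau)^2}+O(\sqrt k\,J\mu_0)=\frac{g\,w_j}{(1+\tau)^2}+o(1).\tag{11}$$

*Step 3: folding.* By (10), $X^d=g/(1+\tau)+o(1)$, so $-1\le w_1\le2/\eta$. If $w_j\ge-1.1$, then (11) gives $\tau+\hat w_j\ge-2$, so the folding coordinates of stage $j$ have $Y\ge1$. By (10) and the choice of $\eta$,

$$|w_{j+1}-T(\tau+\hat w_j)|\le0.1.\tag{12}$$

Thus $|w_{j+1}|\le1.1$, and (12) holds for all $j<k$ by induction. In particular $\|w\|\le2\sqrt k$. All driver, folding and carrier coordinates have $\tilde X_i=O(1)$.

*Step 4: the mass of the guards and reserves.* In this step vectors are restricted to these $6k$ coordinates. With $\tau$ and $w$ held fixed, $Y$ is an affine function of $X$ whose matrix is skew-symmetric.

Take $z$ from Lemma 7(ii). Let $X^\circ$ have guard components 1 and reserve part $e+z/(2K)$, and let $Y^\circ$ be the value of this affine function at $X^\circ$. Then
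$$|X^\circ_i-1|\le\tfrac12,\qquad|Y^\circ_i-1-\tau|\le\tfrac12,\qquad(X-X^\circ)^T(Y-Y^\circ)=0.$$
Put $X'=X^\circ+\tilde X-X$ and $Y'=Y^\circ+\tilde Y-Y$. By (9), $0<X'_i\le2$ and $(1+\tau)/4\le Y'_i\le2(1+\tau)$. Expanding $(\tilde X-X')^T(\tilde Y-Y')=0$ gives
$$\tilde X^TY'\le\tilde X^T\tilde Y+X'^TY'\le6kg+24k(1+\tau).$$
Hence $\sum\tilde X_i=O(k)$.

*Step 5: the regulator.* By Steps 3 and 4, the active coordinates have total $\xi$-mass $O(mk\ell)=o(1)$. Each idle coordinate has $v_i\ge1/2$, so their total $\xi$-mass is at most $2n\mu^2\le0.18$. Since $e^Tx=1+\delta\tau\ge1-o(1)$, we obtain $\xi_0\ge1/2$.

Consequently $v_0\le2\mu^2$ and $F_0(x)=O(\mu)$. Thus $\tau=o(1)$, which proves the formula for $w_1$. Now $|w_j|\le1.1$ for every $j$, and (11) gives $|\tau+\hat w_j-w_j|\le0.1$. Lemma 8(i) and (12) imply (8). ∎

**Theorem 3.** (Lower bound). *Let $n$ be large and $n^{-3/4}\le\mu_0\le n^{-1/2}/10$, and put $k=\lfloor\mu_0^{-4/3}/\log^4n\rfloor$. For the affine mapping of Example 3.1 and every $a\in Q$:*

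(i) *Every continuous curve in the zero set from $(a,1)$ to $\{\mu\le2\mu_0\}$ has length at least $2^{k-1}/n$. A polygonal line that stays within $1/(2n)$ of the curve, under a common parametrization, has at least $2^{k-1}$ segments.*

(ii) *At no zero with $\mu_0\le\mu\le1$ is $x_+$ a $c_1n\mu_0^2$-solution, where $c_1>0$ is an absolute constant.*

*Proof.* (i) The curve has a subarc in $\mu_1\le\mu\le\mu_2$ joining the two boundary levels. By Lemma 9, $w_1\le-0.6$ at one end and $w_1\ge0.6$ at the other.

Suppose $w_j$ alternates $s$ times between these two ranges. It vanishes during each alternation, so (8) shows that $w_{j+1}$ alternates at least $2s$ times. Hence $w_k$ alternates at least $2^{k-1}$ times.

The function $w_k$ is affine in $x$, and its gradient has norm $O(1/m)\le n$. This gives the length bound. Along the polygonal line $w_k$ still changes sign $2^{k-1}$ times, which requires that many segments.

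(ii) Suppose $\hat x=x_+$ is an $\varepsilon$-solution, with $\varepsilon\le1/100$. The bounds on $M$ and $q$ give $\|\hat x\|_1\le5$. Hence $|Z_i(x)|\le C$, and
$$c(1-\mu)\mu^2\le\xi_i\le C(1-\mu)\qquad\text{for all }i.$$
The regulator gives $e^T\hat x\ge1-\varepsilon$. Also $\sum_i\hat x_i(F_i(\hat x)+\varepsilon)\le6\varepsilon$, and every term is nonnegative. So the idle coordinates of $\hat x$ have sum at most $12\varepsilon$. By (3),

$$c(1-\mu)n\mu^2\le12\varepsilon+\mu.\tag{13}$$

The other $O(n/\ell^3)$ coordinates have $\hat x$-mass at least $1/2$, and their initial values have $\ell_1$-norm $o(1)$. The upper bound on $\xi_i$ therefore gives $(1-\mu)n\ge c\ell^3$. Now (13) excludes $\mu\ge1/2$. For $\mu_0\le\mu<1/2$ we have $n\mu\ge n^{1/4}$, so (13) gives $\varepsilon\ge cn\mu_0^2$. Choose $c_1<\min\{c,1\}$. ∎

For large $n$, Theorems 2 and 3 give the table in Section 1. For its last row, apply Theorem 3 at $n^{-3/4}$. In terms of accuracy they give the main result.

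**Theorem 4.** (Complexity of the smoothing homotopy method). *Fix $L\ge2$. There are positive constants $c,C,\varepsilon_0,n_0$ with the following property. Let $n\ge n_0$ and $1/n\le\varepsilon\le\varepsilon_0$. Let $Q$ be an axis-parallel cube of side at least $n^{-2}$ in the unit $\ell_1$-ball, and put*
$$D=\min\{n,(n/\varepsilon)^{2/3}\},\qquad\mu_0=c\sqrt{\varepsilon/n}.$$

(i) *For every $F$ satisfying Assumption 2 and $a$ uniform in $Q$, Algorithm 3.1 returns an $\varepsilon$-solution with probability one, and*
$$\mathbb EN\le\exp(CD\log^5n).$$

(ii) *There is an affine $F$ satisfying Assumption 2 such that, for every $a\in Q$, any curve of zeros in $R^n\times(0,1]$ from $(a,1)$ to a point where $x_+$ is an $\varepsilon$-solution has length at least $\exp(cD/\log^4n)$. For this $F$ and almost every $a\in Q$,*
$$N\ge\exp(cD/\log^4n).$$

*Proof.* Since $\varepsilon\ge1/n$, we have $\mu_0\le c\varepsilon$. For small $c$, part (i) follows from Theorem 2.

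For (ii), construct Example 3.1 with $\mu_0$ replaced by
$$\mu_*=\max\big\{\sqrt{\varepsilon/(c_1n)},\ n^{-3/4}\big\}.$$
For small $\varepsilon_0$ and large $n$, we have $\mu_0\le\mu_*\le n^{-1/2}/10$, and $\mu_*^{-4/3}$ is comparable to $D$. By Theorem 3(ii), a curve reaching an $\varepsilon$-solution must pass below $\mu_*$. Theorem 3(i) then bounds its length.

By the proof of Theorem 2, Algorithm 3.1 follows $\Gamma_a$ to a point with $\mu\le2\mu_0\le2\mu_*$. It advances by at most 1 in arc length per iteration, so the same lower bound holds for $N$. ∎

## REFERENCES

1. E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, Berlin, 1990.
2. I. Attias, Y. Dagan, C. Daskalakis, R. Yao and M. Zampetakis, Smoothed analysis of Nash equilibrium and fixed point computation, and efficiency of the homotopy method, arXiv:2501.10884, version of November 2026.
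3. M. Bernasconi, M. Castiglioni, A. Celli and G. Farina, A unifying framework for quasi-polynomial optimization of fixed-degree polynomials, arXiv:2607.25693.
4. B. Chen and P. T. Harker, Smooth approximations to nonlinear complementarity problems, *SIAM Journal on Optimization*, **7** (1997), 403-420.
5. S.-N. Chow, J. Mallet-Paret and J. A. Yorke, Finding zeroes of maps: homotopy methods that are constructive with probability one, *Mathematics of Computation*, **32** (1978), 887-899.
6. R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, *Journal of Functional Analysis*, **1** (1967), 290-330.
7. X. Fan, T. Xu and F. Gao, Solving nonlinear complementarity problem by a smoothing homotopy method, *Taiwanese Journal of Mathematics*, **19** (2015).
8. H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.
9. P. W. Goldberg, C. H. Papadimitriou and R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke-Howson solutions, arXiv:1006.5352.
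10. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, **41** (1977), 334-351.
11. R. J. Lipton, E. Markakis and A. Mehta, Playing large games using simple strategies, in *Proceedings of the 4th ACM Conference on Electronic Commerce*, pp. 36-41, 2003.
12. Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory*, **56** (2010), 3491-3501.
13. C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, pp. 148-188, 1989.
14. G. Pisier, Remarques sur un résultat non publié de B. Maurey, in *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, 1981.
15. A. Rubinstein, Settling the complexity of computing approximate two-player Nash equilibria, arXiv:1606.04550.
16. R. Savani and B. von Stengel, Hard-to-solve bimatrix games, *Econometrica*, **74** (2006), 397-429.
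17. M. Shub, Complexity of Bezout's theorem VI: geodesics in the condition (number) metric, *Foundations of Computational Mathematics*, **9** (2009), 171-178.
18. J. Tellado, *Multicarrier Modulation with Low PAR*, Kluwer, Boston, 2000.
19. Q. Xu and C. Dang, A new homotopy method for solving non-linear complementarity problems, *Optimization*, **57** (2008), 681-689.
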